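# Bridging Geometric States to Every Order: Optimal Chains of Equivariant Diffusion Bridges

Claude

*Autonomous unpublished manuscript*

## Abstract

The Geometric Diffusion Bridge of Luo et al. models the evolution of a geometric system by joining $N+1$ trajectory snapshots with Brownian bridges. Its approximation theorem says that the Kullback–Leibler (KL) error on each segment tends to zero. In this work, we determine the optimal error on the whole trajectory for bridges of every polynomial degree. If the log-density of each bridge has degree $k$ in the path, the best possible error is
$$\left(\frac{(k+1)!}{(2k+4)!}\,\sigma^{2k-2}\int_0^1\mathbb E|\nabla^k a(X_t)|^2\,dt+o(1)\right)N^{-k-2},$$
where $a$ is the mean acceleration of the dynamics and $\sigma$ is the noise level. We attain this value with an equivariant chain that preserves the joint law of the snapshots and needs no energies or forces. Thus Brownian bridges have order $N^{-2}$, the best Gaussian bridges have order $N^{-4}$, and for smooth energies every polynomial order is attainable. Our assumptions allow singular energies such as Lennard-Jones interactions.

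## 1 Introduction

Many problems in chemistry and materials science ask how a configuration of atoms evolves when only snapshots of its trajectories are available. A useful model should reproduce the joint law of the snapshots, respect rigid motions, and be accurate between observations.

The Geometric Diffusion Bridge (GDB) [1] meets the first two requirements exactly. For the third, Theorem 3.5 of [1] considers a gradient diffusion with Lipschitz drift and shows that the largest of the $N$ segment errors tends to zero. The bounds in that proof sum to a constant, so they do not give convergence on the whole trajectory. Results on Schrödinger bridges [2, 3] imply a total error of $O(N^{-1})$ on the torus and $o(N^{-1})$ at stationarity. These are the best earlier rates we know.

In this work, we ask how much accuracy the snapshots can support. We grade bridges by polynomial degree, prove a lower bound for each degree, and construct a chain that matches it, constant included. The construction recovers the mean acceleration from finite differences of snapshots and uses it to reweight the Brownian bridge.

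We also determine the error of the original Brownian chain, both for $C^3$ energies with no growth condition and under the hypotheses of [1]. On the practical side, a chain of degree two has closed-form marginals and regression targets. It reaches order $N^{-4}$ with simulation-free training.

## 2 Background

### 2.1 Problem Definition

We identify the space of geometric states, or its centre-of-mass-free subspace, with $\mathbb R^d$. Let $\Sigma$ be a finite, possibly empty, union of affine subspaces of codimension at least three, and put $D=\mathbb R^d\setminus\Sigma$. The set of atomic collisions has this form. For $H\in C^2(D)$ and $\sigma>0$, consider
$$dX_t=b(X_t)\,dt+\sigma\,dW_t,\qquad b=-\nabla H,\qquad X_0\in D.$$
We assume throughout that, almost surely, $X$ neither hits $\Sigma$ nor explodes on $[0,1]$. Its law is $\mu^*$ and its generator is $\mathcal L=b\cdot\nabla+\frac{\sigma^2}{2}\Delta$. Define
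$$U=\tfrac12|\nabla H|^2-\tfrac{\sigma^2}{2}\Delta H,\qquad\text{and, if } H\in C^3,\quad a=\nabla U=\mathcal Lb .$$
The field $a$ is the classical mean acceleration [5, 6]. Tensors carry the Frobenius norm.

### 2.2 Chains of Diffusion Bridges

Put $T=1/N$ and $\eta=\sigma\sqrt T$. We describe segment $i\in\{0,\dots,N-1\}$ by
$$x=X_{iT},\qquad \omega_s=\frac{X_{(i+s)T}-x}{\eta},\qquad w=\omega_1,\qquad \beta_s=\omega_s-sw\qquad(0\le s\le1).$$
Under Wiener measure $\mathbb W$ for $\omega$, the vector $w$ is standard Gaussian and $\beta$ is an independent standard Brownian bridge. We write $\gamma$ for the law of this bridge and $\|\omega\|$ for the supremum norm.

Girsanov's theorem, localized to compact subsets of $D$, and Itô's formula show that a segment started at $x$ has law $L\,\mathbb W$, where $L=e^{\psi+f}$ and
$$\psi=\frac{H(x)-H(x+\eta w)-TU(x)}{\sigma^2},\qquad f=-\frac T{\sigma^2}\int_0^1\big[U(x+\eta\omega_s)-U(x)\big]ds. \tag{1}$$
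For every $x\in D$ this is a sub-probability measure, whose missing mass corresponds to hitting $\Sigma$ or exploding. It has mass one for almost every value of $X_{iT}$. The true law of $\beta$ given $(x,w)$ is
$$\mu^{x,w}=Z^{-1}e^f\gamma,\qquad Z=\int e^f\,d\gamma .$$

A *chain* $\nu$ draws the snapshots from their true joint law and fills the segments independently, using measurable probability kernels $\nu_i^{x,w}$ for $\beta$. The Markov property and the chain rule give
$$\mathrm{KL}(\mu^*\|\nu)=\sum_{i=0}^{N-1}\mathrm{KL}_i,\qquad \mathrm{KL}_i=\mathbb E\,\mathrm{KL}(\mu^{x,w}\|\nu_i^{x,w}). \tag{2}$$
The *Brownian chain* has $\nu_i^{x,w}=\gamma$. Theorem 3.5 of [1] states that $\max_i\mathrm{KL}_i\to0$ for this chain.

## 3 Higher-Order Geometric Diffusion Bridge

Every chain preserves the coupling of the snapshots. We ask for three further properties.

- *Symmetry:* the kernels transform equivariantly under the rigid motions that preserve $H$.
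- *No force labels:* the kernels depend on $H$ only through the transition law of the snapshots.
- *Optimal accuracy:* no chain of the same degree has a smaller leading error.

Table 1 summarizes the rates. The proofs are in Appendix B.

**Table 1.** KL error on the whole trajectory. The hypotheses are given in the respective statements.

| Bridges | Error | Source |
|---|---|---|
| Brownian | $O(1)$ | proof in [1] |
| Brownian, torus / stationary | $O(N^{-1})$ / $o(N^{-1})$ | implied by [2, 3] |
| Brownian, hypotheses of [1] | $o(N^{-1})$, unimprovable | Proposition 3.5 |
| Brownian, $H\in C^3(D)$ | $(\kappa_0+o(1))N^{-2}$ | Theorem 3.4 |
| **Best Gaussian** | $(\kappa_2+o(1))N^{-4}$ | Theorems 3.2 and 3.3 |
| **Best of degree $k$** | $(\kappa_k+o(1))N^{-k-2}$ | Theorems 3.2 and 3.3 |

### 3.1 Bridges of Bounded Degree

Let $\mathcal P_k$ be the closure in $L^2(\gamma)$ of the polynomials of degree at most $k$ in finitely many values of $\beta$. Equivalently, it is the sum of the Wiener chaoses of orders $0,\dots,k$. Define the tube $\mathcal T=\{\|\omega\|\le\log N\}$.

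**Definition 3.1.** A chain has *degree at most $k$* if each kernel has a density with respect to $\gamma$ whose logarithm agrees on $\mathcal T$ with an element of $\mathcal P_k$. That element may depend on $N,i,x,w$.

We leave the density free outside the tube because the exponential of a cubic polynomial is not integrable. The Brownian chain has degree zero. Set
$$\kappa_k=\frac{(k+1)!}{(2k+4)!}\,\sigma^{2k-2}\int_0^1\mathbb E|\nabla^ka(X_t)|^2\,dt\in[0,\infty].$$
The numerical factors for $k=0,1,2$ are $1/24$, $1/360$ and $1/6720$.

**Theorem 3.2 (Lower Bound).** *Let $k\ge0$ and $H\in C^{k+3}(D)$. Every sequence of chains $\nu_N$ of degree at most $k$ satisfies*
$$\liminf_{N\to\infty}N^{k+2}\,\mathrm{KL}(\mu^*\|\nu_N)\ge\kappa_k .$$
*The bound with $k=2$ also holds for every sequence of chains with Gaussian kernels.*

The chains in this theorem may use full knowledge of $H$. Since $D$ is connected and $X_t$ has a positive density for $t>0$, we have $\kappa_k>0$ unless $U$ is a polynomial of degree at most $k$.

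### 3.2 Optimal Chains from Trajectory Guidance

Fix $k$ and put $m=k+1$. Let $q(z,dy)$ be the transition kernel over time $T$, with the process killed if it hits $\Sigma$ or explodes. Let $q^j$ be its $j$-th iterate. The construction uses only $q$ and $\sigma$.

**Acceleration from snapshots.** Let $c_1,\dots,c_{k+2}$ solve the Vandermonde system $\sum_jc_jj^l=2\cdot\mathbf 1_{l=2}$ for $1\le l\le k+2$. Set
$$\hat a(z)=\frac1{T^2}\sum_{j=1}^{k+2}c_j\int_{|y-z|\le1}(y-z)\,q^j(z,dy). \tag{3}$$

**Local polynomial fit.** Among polynomials of degree at most $m$ that vanish at $0$, let $\Pi_x$ minimize
$$\int_{|v|\le1}\Big|\nabla\Pi(v)-\frac{T\eta}{\sigma^2}\,\hat a(x+\eta v)\Big|^2dv. \tag{4}$$
If $\int_{|v|\le1}|\nabla\Pi_x|^2>T^2$, reset $\Pi_x$ to zero. Let $\Pi_x^{\rm top}$ be its homogeneous part of degree $m$.

**Removing the top degree.** We use one of two potentials:
$$\begin{aligned}
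\text{Doob chain:}\quad&V(s,v)=\Pi_x(v)-\Pi_x^{\rm top}(v),\\
\text{Wick chain:}\quad&V(s,v)=\Big[\Pi_x(v)-\big(e^{-s(1-s)\Delta/2}\,\Pi_x^{\rm top}\big)(v-sw)\Big]\mathbf 1_{|w|\le\log N}.
\end{aligned}$$
The operator exponential is a finite sum on polynomials. Both potentials have degree at most $k$ in $v$. Let $\chi\equiv1$ if $k\le2$, and $\chi(v)=\mathbf 1_{|v|\le\log N}$ otherwise. The kernels are
$$\nu^{x,w}\propto e^{G}\gamma,\qquad G=-\int_0^1V(s,\omega_s)\,\chi(\omega_s)\,ds. \tag{5}$$

To allow singular energies, we measure regularity locally.

**Assumption (M).** $H\in C^{2k+5}(D)$, and $\sup_{t\le1}\mathbb E\Lambda(X_t)^p<\infty$ for all $p<\infty$, where
$$\Lambda(x)=\inf\big\{\lambda\ge1:\ B(x,1/\lambda)\subset D,\ \ |\nabla^jH|\le\lambda\text{ on }B(x,1/\lambda)\text{ for }1\le j\le 2k+5\big\}.$$

**Theorem 3.3 (Optimal Chain of Equivariant Diffusion Bridges).** *Under Assumption (M), the following hold for all large $N$.*

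1. *Both chains are well defined and have degree at most $k$. Their kernels are Gaussian if $k\le2$.*
2. *If an isometry $z\mapsto Oz+c$ preserves $D$ and $H$, then $\nu^{Ox+c,\,Ow}$ is the image of $\nu^{x,w}$ under $\beta\mapsto O\beta$.*
3. *Both chains satisfy $\max_i\mathrm{KL}_i=O(N^{-k-3})$.*

*Moreover, the Wick chain satisfies*
$$\lim_{N\to\infty}N^{k+2}\,\mathrm{KL}(\mu^*\|\nu_N)=\kappa_k<\infty .$$

Together, Theorems 3.2 and 3.3 identify the optimal error at every degree. They also show that, given the snapshot kernel, access to $H$ does not improve even the leading constant.

### 3.3 The Brownian Chain

At degree zero, we can drop Assumption (M) and obtain a bound for every $N$.

**Theorem 3.4.** *If $H\in C^3(D)$, the Brownian chain satisfies*
$$\mathrm{KL}_i\le\frac{T^3}{4\sigma^2}\int_0^1s(1-s)\,\mathbb E|a(X_{(i+s)T})|^2\,ds. \tag{6}$$
*Its total error is at most $\frac32\kappa_0N^{-2}$, and at most $\kappa_0N^{-2}$ if $X$ is stationary. Furthermore, $N^2\,\mathrm{KL}(\mu^*\|\nu_N)\to\kappa_0$, whether $\kappa_0$ is finite or infinite.*

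The hypotheses of [1] provide only two derivatives of $H$. They yield a slower rate.

**Proposition 3.5.** *Suppose $H\in C^2(\mathbb R^d)$ has a Lipschitz gradient and $\mathbb E|X_0|^2<\infty$. Then the Brownian chain has $\max_i\mathrm{KL}_i=o(N^{-2})$.*

*Conversely, let $\theta_N\to0$ be any positive sequence. There is an $H\in C^2(\mathbb R^d)$ with $H,\nabla H,\nabla^2H$ bounded such that, for $X_0=0$, we have $\min_i\mathrm{KL}_i\ge\theta_NN^{-2}$ for infinitely many $N$.*

These examples satisfy every assumption listed for Theorem 3.5 in [1].

### 3.4 Practical Implementation

The Doob chain with $k=2$ is the construction of [1, Theorems 3.3 and 3.4] with a new reference SDE, chosen separately for each initial snapshot $x$. Write its potential as
$$V(v)=\frac{T}{\sigma^2}\Big(\eta\,\alpha\cdot v+\frac{\eta^2}2v^\top Av\Big),$$
with $A$ symmetric. Put
$$\mathsf S_t=\sum_{j\ge0}\frac{A^jt^{2j+1}}{(2j+1)!},\qquad \mathsf C_t=\dot{\mathsf S}_t,\qquad \mathsf J_t=\int_0^t\mathsf S_s\,ds .$$
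Let $Y_t$, $0\le t\le T$, denote the displacement from $x$.

**Reference process.** Brownian motion is replaced by
$$dY_t=\mathsf C_t^{-1}\mathsf S_t(\alpha+AY_t)\,dt+\sigma\,dW_t. \tag{7}$$

**Sampling distribution.** Given $Y_T$,
$$Y_t\sim\mathcal N\Big(\mathsf J_t\alpha+\mathsf S_t\mathsf S_T^{-1}(Y_T-\mathsf J_T\alpha),\ \ \sigma^2\mathsf S_t\mathsf S_{T-t}\mathsf S_T^{-1}\Big). \tag{8}$$

**Matching objective.** The drift of the chain is the conditional expectation, given $(x,Y_t)$, of
$$\mathsf S_{T-t}^{-1}\big(Y_T-\mathsf C_{T-t}Y_t-\mathsf J_{T-t}\alpha\big). \tag{9}$$
It can therefore be learned by regression with the same network inputs as GDB. Appendix C derives these formulas.

## 4 Examples

**Smooth energies.** Assumption (M) holds if $H$ is smooth on $\mathbb R^d$, its gradient is Lipschitz, its derivatives grow polynomially, and $X_0$ has all moments. Indeed, $\Lambda$ then grows polynomially and $X_t$ has bounded moments of every order.

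**Confined Lennard-Jones clusters.** On the centre-of-mass-free space, take
$$H=\sum_{i<j}\big(r_{ij}^{-12}-r_{ij}^{-6}+r_{ij}^2\big),$$
where $r_{ij}$ are the interatomic distances. This energy is not covered by [1]. Let $X_0$ have a bounded density with respect to $\pi\propto e^{-2H/\sigma^2}$.

By (1), the killed transition kernel is $\pi$-symmetric, so the law of $X_t$ on survival is at most $C\pi$. Let $\tau_n$ be the first time that $H(X_t)\ge n$. Itô's formula gives
$$\mathbb EH(X_{1\wedge\tau_n})\le\mathbb EH(X_0)+C\int|\mathcal LH|\,d\pi<\infty .$$
Since $H$ is bounded below and has compact sublevel sets in $D$, the process survives. Finally, $\Lambda$ is bounded by a polynomial in $|x|$ and $\max r_{ij}^{-1}$, which has all moments under $\pi$. Thus (M) holds and $0<\kappa_k<\infty$ for every $k$.

**A check of the constant.** Take $d=\sigma=1$ and $H=\lambda x^2/2$ at stationarity. With $u=\lambda T$ and $v=(1-e^{-2u})/(2u)$, a direct Gaussian computation for the Brownian chain gives
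$$\mathrm{KL}_i=\frac u4-\frac{(1-e^{-u})^2}{4u}-\frac{v-1-\log v}{2}=\frac{u^3}{48}+O(u^4).$$
This agrees with $\kappa_0=\lambda^3/48$.

## 5 Related Works

**Brownian interpolation.** The framework and the question come from Luo et al. [1]. Yao, Kim and Schiebinger [2] prove an $O(N^{-1})$ rate for multi-marginal Schrödinger bridges on the torus, allowing time-dependent energies. They also record an $o(N^{-1})$ rate that follows from the stationary estimate of Agarwal, Harchaoui, Mulcahy and Pal [3]. Mulcahy and Pal [4] treat the related small-noise problem with different marginals. Schrödinger bridges have Brownian conditional bridges, so their error dominates that of the Brownian chain, and our lower bound with $k=0$ applies to them. Our upper bounds use transition laws, whereas [2, 3] use only one-time marginals.

**Reciprocal characteristics and small-time expansions.** Formula (1) and the fact that $a$ determines the bridges are classical; see Conforti and von Renesse [5] and Krener [6]. Formula (3) adapts Stanton's finite differences of conditional expectations [7]. Small-time expansions of transition densities, such as Li's [8], are close in spirit to our Taylor expansion.

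**Other bridge approximations.** Lu, Stuart and Weber [9] study best Gaussian approximations of transition paths at low temperature, with the opposite order of arguments in KL. Reweighting bridges by a prescribed potential appears in [10, 11], and the hyperbolic formulas for quadratic potentials are classical. Guided proposals [12] and exact simulation [13] require evaluations of the drift. To our knowledge, the matching constants at every degree and their attainment from snapshots are new.

## 6 Conclusion

We replaced the qualitative approximation theorem for GDB by the exact leading error of the best chain of each degree. The optimal chains preserve the snapshot coupling, are equivariant, need no force labels, and allow singular energies. A natural next step is to combine these rates with finite-sample estimates.

## Broader Impacts and Limitations

This work is theoretical and reports no experiments. Like the theorem it improves, it assumes the exact snapshot law and a known $\sigma$, and it leaves out network and solver errors. Estimating (3) may require many trajectories. The remainders in Theorem 3.3 depend on the dimension. The Wick chain attains the optimal constant but need not be Markov given the initial snapshot. For the Doob chain, which has that property, we claim only the optimal order.

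## A Organization of the Appendix

Appendix B states the standard tools we need and then proves the results of Section 3 in order. Appendix C derives the formulas of Section 3.4. Constants $c,C$ and implied constants never depend on $N$, $i$ or $x$. We call a quantity *negligible* if it is $O(T^p)$ for every $p$.

## B Proof of Theorems

### B.1 Review of Gaussian Analysis

Let $\Gamma(s,t)=\min(s,t)-st$. We use four standard facts.

**(G1) Wick polynomials** [14, Chapter 3]. Let $\tau(v)=\mathsf A[v^{\otimes m}]/m!$ for a symmetric tensor $\mathsf A$. The variable $(e^{-s(1-s)\Delta/2}\tau)(\beta_s)$ lies in $\mathcal P_m$ and is orthogonal to $\mathcal P_{m-1}$. The covariance of these variables at times $s$ and $t$ is $\Gamma(s,t)^m|\mathsf A|^2/m!$.

**(G2) Hypercontractivity** [14, Chapter 5]. For $Y\in\mathcal P_m$, we have $\|Y\|_4\le C_m\|Y\|_2$.

**(G3) Feldman–Hájek theorem** [15, Sections 2.7 and 6.4]. A Gaussian measure is either singular to $\gamma$, or equivalent to it with log-density in $\mathcal P_2$.

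**(G4) Logarithmic Sobolev inequality** [16]. If $\rho\in W^{1,1}_{\rm loc}(\mathbb R^n)$ is a probability density with respect to the standard Gaussian measure, then $\int\rho\log\rho\le\frac12\int|\nabla\rho|^2/\rho$. Both integrals are taken against that measure.

Put $\Psi(u)=e^u-1-u\ge0$, with $\Psi(-\infty)=\infty$. For probability measures $e^h\gamma$ and $e^g\gamma$ with $h$ finite,
$$\mathrm{KL}(e^h\gamma\,\|\,e^g\gamma)=\int e^h\,\Psi(g-h)\,d\gamma. \tag{10}$$

Suppose that, for each $x$, $\tilde L\,\mathbb W$ is a finite measure whose conditional laws given $w$ are the kernels of a chain. Then
$$\mathrm{KL}_i\le\mathbb E\int L\,\Psi\big(\log(\tilde L/L)\big)\,d\mathbb W, \tag{11}$$
where the expectation is over $x=X_{iT}$. Indeed, if $M$ is the mass of $\tilde L\,\mathbb W$, the inner integral equals $\mathrm{KL}(L\mathbb W\,\|\,\tilde L\mathbb W/M)+M-1-\log M$. Now use $M-1\ge\log M$ and the chain rule.

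For the next two proofs, put $m=k+1$ and $\varepsilon=T\eta^m/\sigma^2$, and define
$$\Theta_x(v)=\frac T{\sigma^2}\sum_{j=1}^m\frac{\eta^j}{j!}\nabla^jU(x)[v^{\otimes j}],\qquad \tau_x(v)=\frac{\nabla^mU(x)[v^{\otimes m}]}{m!},$$
$$F_x=\int_0^1\big(e^{-s(1-s)\Delta/2}\tau_x\big)(\beta_s)\,ds .$$
The top homogeneous part of $\Theta_x$ is $\varepsilon\tau_x$. Hence, for each fixed $w$,
$$\int_0^1\Theta_x(\omega_s)\,ds-\varepsilon F_x\in\mathcal P_k. \tag{12}$$
By (G1), $F_x\in\mathcal P_m$ and $F_x\perp\mathcal P_k$. Also $\varepsilon^2=\sigma^{2k-2}T^{k+3}$ and
$$\iint\Gamma^m=2\int_0^1(1-t)^m\frac{t^{m+1}}{m+1}\,dt=\frac{2(m!)^2}{(2m+2)!}.$$
Therefore
$$\tfrac12\varepsilon^2\|F_x\|_2^2=T^{k+3}\kappa(x),\qquad \kappa(x):=\frac{(k+1)!}{(2k+4)!}\,\sigma^{2k-2}|\nabla^ka(x)|^2. \tag{13}$$
Note that $\kappa_k=\int_0^1\mathbb E\kappa(X_t)\,dt$.

### B.2 Proof of Theorem 3.2

The first step shows that polynomials of lower degree, whatever their size, cannot cancel the top chaos.

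**Lemma B.1.** *Let $e^{h_n}\gamma$ and $e^{g_n}\gamma$ be probability measures with $h_n$ finite, and let $0<\varepsilon_n\to0$. Suppose that*
$$g_n-h_n=\varepsilon_n(F+p_n+\zeta_n),$$
*where $F\in\mathcal P_{k+1}$, $F\perp\mathcal P_k$ and $p_n\in\mathcal P_k$. If $h_n\to0$ and $\zeta_n\to0$ in $\gamma$-probability, then*
$$\liminf_n\varepsilon_n^{-2}\,\mathrm{KL}(e^{h_n}\gamma\,\|\,e^{g_n}\gamma)\ge\tfrac12\|F\|_2^2 .$$

*Proof.* We may assume $F\ne0$. By orthogonality, $t_n=\|F\|_2/\|F+p_n\|_2$ lies in $(0,1]$. Put $Y_n=t_n(F+p_n)$. Then $\|Y_n\|_2=\|F\|_2$, and $(Y_n^2)$ is uniformly integrable by (G2).

Convexity gives $\Psi(u)\ge\Psi(t_nu)$. By (10), $\varepsilon_n^{-2}\mathrm{KL}\ge\int I_n\,d\gamma$, where
$$I_n=\varepsilon_n^{-2}e^{h_n}\Psi\big(\varepsilon_n(Y_n+t_n\zeta_n)\big)\ge0 .$$
Since $(Y_n)$ is tight and $\Psi(u)\sim u^2/2$ at zero, $I_n-Y_n^2/2\to0$ in probability. The positive part of $Y_n^2/2-I_n$ is at most $Y_n^2/2$, so its integral tends to zero by uniform integrability. This proves the lemma. ∎

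*Proof of the theorem.* Fix any indices $i_N$ and any points $x_N\to x$ in $D$. Evaluate (1) at $x_N$, and write $\psi_N,f_N,Z_N$ for the results. The density of $w$ with respect to the standard Gaussian law $\varphi$ is $\rho_N=e^{\psi_N}Z_N$. We claim that
$$\liminf_N\,T^{-k-3}\int\mathrm{KL}(\mu^{x_N,w}\|\nu_{i_N}^{x_N,w})\,\rho_N(w)\,\varphi(dw)\ge\kappa(x). \tag{14}$$

For each fixed path, $\psi_N\to0$ and $f_N\to0$. Fatou's lemma gives $\liminf\rho_N\ge1$ pointwise. Since $\int\rho_N\,d\varphi\le1$,
$$\int|1-\rho_N|\,d\varphi\le2\int(1-\rho_N)^+\,d\varphi\to0 .$$
Take a subsequence realizing the lower limit in (14). Along a further subsequence, $Z_N(w)\to1$ for almost every $w$.

Fix such a $w$. The true log-density $h_N=f_N-\log Z_N$ tends to zero pointwise. Since $U\in C^m(D)$, Taylor's theorem gives, for every path,
$$-f_N=\int_0^1\Theta_{x_N}(\omega_s)\,ds+o(\varepsilon),\qquad F_{x_N}\to F_x .$$
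Let $g_N$ be the log-density of the kernel. Every path eventually lies in $\mathcal T$. Definition 3.1 and (12) therefore give
$$g_N-h_N=\varepsilon(F_x+p_N+\zeta_N),\qquad p_N\in\mathcal P_k,\qquad \zeta_N\to0\quad\gamma\text{-a.s.}$$
Lemma B.1, (13) and Fatou's lemma in $w$ prove (14).

For Gaussian kernels, use (G3). A singular kernel has infinite KL error, and the same argument with $k=2$ applies to all other kernels.

Finally, (2) gives
$$N^{k+2}\,\mathrm{KL}(\mu^*\|\nu_N)=\int_0^1T^{-k-3}\,\mathrm{KL}_{\lfloor Nt\rfloor}\,dt .$$
Apply (14) pathwise with $i_N=\lfloor Nt\rfloor$ and $x_N=X_{i_NT}\to X_t$. Fatou's lemma in $t$ and in the expectation completes the proof. ∎

### B.3 Proof of Theorem 3.3

**Step 1: definition and symmetry.** Norms on a finite-dimensional space are equivalent. The reset rule therefore makes all coefficients of $\Pi_x$ of size $O(T)$. For either chain, and for all $x$ and $\omega$,
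$$|G|\le CT(\log N)^m\,(1+\|\omega\|^2). \tag{15}$$
For $k\le2$ this holds because $V$ is at most quadratic in $v$. For $k\ge3$ it follows from the cutoff $\chi$.

Brownian suprema have Gaussian tails. Hence, for large $N$, (5) is normalizable for every $w$, and
$$\int e^{2G}\,d\mathbb W\le C. \tag{16}$$
On $\mathcal T$ the cutoff equals one, so the degree is at most $k$. For $k\le2$, the kernel is an integrable exponential-quadratic tilt of $\gamma$, and so it is Gaussian.

Under an isometry preserving $D$ and $H$, the kernel $q$ is equivariant. Thus $\hat a(Oz+c)=O\hat a(z)$. Uniqueness in (4) and invariance of the reset rule give $\Pi_{Ox+c}(Ov)=\Pi_x(v)$. The Laplacian, the cutoffs and $\gamma$ are all invariant under $O$. This proves assertions 1 and 2.

**Step 2: accuracy of the acceleration.** Put
$$\delta=\frac1{12(k+3)},\qquad R=T^\delta,\qquad r=k+2 .$$
Call $x$ *good* if $\Lambda(x)<1/R$. By (M) and Markov's inequality, the probability that $X_{iT}$ is not good is negligible.

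Let $x$ be good and $|z-x|\le\eta$. Fix a smooth function $\xi$ that equals one on $B(0,1/2)$ and is supported in $B(0,3/4)$. Put
$$\phi(y)=(y-z)\,\xi\big((y-x)/R\big).$$
For large $N$, we have $\phi(z)=0$ and $\mathcal L^2\phi(z)=a(z)$.

On $B(x,R)$, the derivatives of $b$ of orders $0,\dots,2r$ are bounded by $1/R$. Induction on $l$ gives
$$|\nabla^j\mathcal L^l\phi|\le CR^{-j-2l}\qquad(j+2l\le2r+2).$$
In particular, $|\mathcal L^{r+1}\phi|\le CT^{-1/6}$. For $l\le r$ we have $\mathcal L^l\phi\in C_c^2(D)$, so Dynkin's formula for the killed process can be iterated. For $j\le r$ it yields
$$\int\phi(y)\,q^j(z,dy)=\sum_{l=1}^{r}\frac{(jT)^l}{l!}\,\mathcal L^l\phi(z)+O(T^{r+5/6}).$$

On $B(x,R/2)$, the function $\phi$ agrees with the clipped increment in (3), and both functions are uniformly bounded. To leave this ball before time $rT$, the process started at $z$ needs
$$\sigma\sup_{t\le rT}|W_t|\ge R/2-\eta-rT/R\ge R/4 .$$
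This event has negligible probability. The equations defining $c_j$ now give
$$|\hat a(z)-a(z)|\le CT^{k+5/6}. \tag{17}$$

**Step 3: accuracy of the fit.** For good $x$, the derivatives of $U$ of orders $0,\dots,m+1$ are $O(R^{-2})$ on $B(x,R)$. Also $R^{-2}\le T^{-1/18}$. For $|v|\le1$, Taylor's theorem and (17) imply
$$\Big|\nabla\Theta_x(v)-\frac{T\eta}{\sigma^2}\hat a(x+\eta v)\Big|\le C\varepsilon\big(\eta R^{-2}+\eta^{-k}T^{k+5/6}\big)\le C\varepsilon T^{1/3}.$$
The fit (4) is an orthogonal projection onto a space that contains $\nabla\Theta_x$. Hence the coefficients of the fitted polynomial differ from those of $\Theta_x$ by $O(\varepsilon T^{1/3})$. The coefficients of $\Theta_x$ are $O(T^{3/2}R^{-2})=o(T)$, so no reset occurs for large $N$.

Let $\mathcal G$ be the event that $x$ is good and $\omega\in\mathcal T$. On $\mathcal G$, the segment stays in $B(x,R)$, and $|w|\le\log N$ and $\|\beta\|\le2\log N$. Taylor's theorem and the coefficient estimate give
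$$-f-\int_0^1\Pi_x(\omega_s)\,ds=O\big(\varepsilon T^{1/3}(\log N)^{m+1}\big).$$
The coefficients of $\Pi_x^{\rm top}-\varepsilon\tau_x$ are also $O(\varepsilon T^{1/3})$. Thus, uniformly on $\mathcal G$,
$$G-f=\varepsilon\big(\Phi_x+O(T^{1/4})\big),\qquad
\Phi_x=\begin{cases}F_x&\text{for the Wick chain},\\[2pt] \int_0^1\tau_x(\omega_s)\,ds&\text{for the Doob chain}.\end{cases} \tag{18}$$
In both cases, $\int\Phi_x^2\,d\mathbb W\le C\Lambda(x)^4$. The same derivative bounds and (15) show that $f$, $\psi$ and $G$ tend to zero uniformly on $\mathcal G$.

**Step 4: the main contribution.** Apply (11) with
$$\tilde L=\exp\big(G+\psi\,\mathbf 1_{\{x\text{ good},\ |w|\le\log N\}}\big).$$
The second term in the exponent is bounded and depends only on $(x,w)$. So this measure is finite by (16) and has the required conditional laws.

On $\mathcal G$, the integrand in (11) is
$$L\,\Psi(G-f)=\big(\tfrac12+o(1)\big)(G-f)^2,$$
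uniformly. By (18) and (M), the contribution of $\mathcal G$ is at most
$$\frac{\varepsilon^2}2\,\mathbb E\int\Phi_x^2\,d\mathbb W+o(\varepsilon^2), \tag{19}$$
uniformly in $i$.

**Step 5: the remaining contribution.** The event $\mathcal G^c$ has negligible probability when $x$ has its true law and $\omega\sim\mathbb W$, because $\mathbb W(\mathcal T^c)\le Ce^{-c\log^2N}$.

It also has negligible probability under the true segment law. Indeed, for good $x$, the drift moves $\omega$ by at most $T/(R\eta)\le1$ before $\omega$ leaves the tube. Leaving therefore requires the rescaled Brownian motion to reach norm $\log N-1$.

The integrand in (11) is at most
$$L\big(|\log L|+|\log\tilde L|\big)+\tilde L .$$
Under the true law,
$$\log L=\frac1\sigma\int_{iT}^{(i+1)T}b\cdot dW+\frac1{2\sigma^2}\int_{iT}^{(i+1)T}|b|^2dt,\qquad
\omega_s=\frac{W_{(i+s)T}-W_{iT}}{\sqrt T}+\frac1\eta\int_{iT}^{(i+s)T}b\,dt .$$
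Since $|b|\le\Lambda$, Assumption (M) bounds $\mathbb E|\log L|^2$ and $\mathbb E\|\omega\|^4$ uniformly. Then (15) bounds $\mathbb E|\log\tilde L|^2$, and (16) bounds $\int\tilde L^2\,d\mathbb W$. By the Cauchy–Schwarz inequality, the contribution of $\mathcal G^c$ is negligible.

**Step 6: summation.** We have shown that (19) bounds $\mathrm{KL}_i$. Since $\varepsilon^2=\sigma^{2k-2}T^{k+3}$, assertion 3 follows. For the Wick chain, (13) gives
$$N^{k+2}\,\mathrm{KL}(\mu^*\|\nu_N)\le\frac1N\sum_{i=0}^{N-1}\mathbb E\kappa(X_{iT})+o(1).$$
The function $t\mapsto\mathbb E\kappa(X_t)$ is finite and continuous, by path continuity, the bound $\kappa\le C\Lambda^4$ and (M). So the Riemann sums converge to $\kappa_k$. Theorem 3.2 supplies the matching lower bound. ∎

### B.4 Proof of Theorem 3.4

Fix $(x,w)$ with both endpoints in $D$ and $0<Z<\infty$, which holds almost surely. Put $\rho=e^f/Z$ and $a_s=a(x+\eta\omega_s)$.

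Under $\gamma$, write $\beta=\sum_j\xi_je_j$ with independent standard Gaussian $\xi_j$. Here the $e_j$ enumerate the functions $\frac{\sqrt2}{\pi n}\sin(\pi ns)\,u_l$, where $n\ge1$ and $(u_l)$ is the standard basis of $\mathbb R^d$.

We first check that $f$ can be differentiated despite the singular set. Each set $\Sigma+\mathbb Ru_l$ is a finite union of affine subspaces of codimension at least two. A Brownian bridge almost surely avoids such a set at all interior times. Moreover, $e_j$ vanishes at the endpoints. Hence, for almost every $\beta$, all paths on the line $\beta+\mathbb Re_j$ give segments in $D$. Along this line $f$ is $C^1$, with
$$\partial_jf=-\frac{T\eta}{\sigma^2}\int_0^1a_s\cdot e_j(s)\,ds .$$
Since $\Gamma\ge0$ and $\int_0^1\Gamma(s,t)\,dt=s(1-s)/2$,
$$\sum_j(\partial_jf)^2=\frac{T^3}{\sigma^2}\iint\Gamma(s,t)\,a_s\cdot a_t\,ds\,dt\le\frac{T^3}{2\sigma^2}\int_0^1s(1-s)|a_s|^2\,ds. \tag{20}$$

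Let $I=\int\rho\sum_j(\partial_jf)^2\,d\gamma$. We show that $\mathrm{KL}(\mu^{x,w}\|\gamma)\le I/2$, and may assume $I<\infty$. Then $\rho\,\partial_jf\in L^1(\gamma)$.

Put $\rho_n=\mathbb E_\gamma[\rho\mid\xi_1,\dots,\xi_n]$. Integrate by parts along the lines above against a test function in $C_c^\infty(\mathbb R^n)$, and use Fubini's theorem. This shows that $\rho_n\in W^{1,1}_{\rm loc}$ and
$$\partial_j\rho_n=\mathbb E_\gamma[\rho\,\partial_jf\mid\xi_1,\dots,\xi_n]\qquad(j\le n).$$
The conditional Cauchy–Schwarz inequality gives $\int|\nabla\rho_n|^2/\rho_n\le I$. By (G4), $\int\rho_n\log\rho_n\le I/2$. Martingale convergence and Fatou's lemma give the same bound for $\rho$. Inserting (20) and averaging over $(x,w)$ proves (6).

Summing (6) gives
$$N^2\,\mathrm{KL}(\mu^*\|\nu_N)\le\frac1{4\sigma^2}\int_0^1\{Nt\}(1-\{Nt\})\,\mathbb E|a(X_t)|^2\,dt,$$
where braces denote the fractional part. The periodic factor has maximum $1/4$ and mean $1/6$, which gives both bounds for finite $N$. If $\kappa_0<\infty$, the right side tends to $\kappa_0$, as one sees by approximating $\mathbb E|a(X_t)|^2$ in $L^1$ by step functions. Theorem 3.2 gives the lower bound, including when $\kappa_0=\infty$. ∎

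### B.5 Proof of Proposition 3.5

**Lemma B.2.** *Let $M_t$ be symmetric matrices and $n_t$ vectors, both $C^1$ on $[0,T]$, with*
$$\dot M+M^2=A,\qquad \dot n+Mn=\alpha .$$
*Then the bridges of $dY=(MY+n)\,dt+\sigma\,dW$, $Y_0=0$, have density proportional to*
$$\exp\Big(-\sigma^{-2}\int_0^T\big(\alpha\cdot Y_t+\tfrac12Y_t^\top AY_t\big)\,dt\Big)$$
*with respect to the bridges of $\sigma W$.*

*Proof.* The drift is $\nabla\phi$, where $\phi(t,y)=n_t\cdot y+\frac12y^\top M_ty$. By Girsanov's theorem and Itô's formula, $\sigma^2$ times the log-density with respect to the law of $\sigma W$ is
$$\phi(T,Y_T)-\int_0^T\Big(\partial_t\phi+\tfrac12|\nabla\phi|^2+\tfrac{\sigma^2}2\Delta\phi\Big)(t,Y_t)\,dt .$$
The integrand equals $\alpha\cdot Y_t+\frac12Y_t^\top AY_t$ plus a function of $t$ alone. Conditioning on $Y_T$ proves the lemma. ∎

**Upper bound.** Let $\ell$ be the Lipschitz constant of $b$, and assume $\ell T\le1/2$. Given $x=X_{iT}$, put $B=-\nabla^2H(x)$ and
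$$\tilde b(t,y)=(I+tB)^{-1}\big(b(x)+By\big).$$
Lemma B.2 applies with $A=0$ and $\alpha=0$, so this drift has Brownian bridges. Write $y_t=X_{iT+t}-x$. By (11) and Girsanov's theorem,
$$\mathrm{KL}_i\le\frac1{2\sigma^2}\int_0^T\mathbb E\big|b(x+y_t)-\tilde b(t,y_t)\big|^2dt .$$

Define
$$\Omega_N=\sup_{|t-s|\le T,\ u\in[0,1]}\big\|\nabla^2H\big(X_s+u(X_t-X_s)\big)-\nabla^2H(X_s)\big\|_{\rm op}.$$
Then $\Omega_N\le2\ell$, and $\Omega_N\to0$ almost surely. The difference of the drifts is at most
$$\Omega_N|y_t|+2\ell T\big(|b(x)|+\ell|y_t|\big).$$
Also $|y_t|\le T\sup_s|b(X_s)|+\sigma|W_{iT+t}-W_{iT}|$, and $\mathbb E\sup_s|b(X_s)|^2<\infty$. Consequently, uniformly in $i$,
$$\mathrm{KL}_i\le CT^3+CT^2(\mathbb E\Omega_N^4)^{1/2}=o(T^2).$$

**Lower bound.** Choose positive integers $\lambda_j\ge(j+1)!\,\lambda_{j-1}$, with $\lambda_0=1$, such that $\theta_{\lambda_j^2}\le(j!)^{-3}$. Set
$$H(z)=\sum_{j\ge1}\frac{\cos(\lambda_jz_1)}{j!\,\lambda_j^2},\qquad\text{so that}\qquad U=\tfrac12|\nabla H|^2+\frac{\sigma^2}2\sum_{j\ge1}\frac{\cos(\lambda_jz_1)}{j!}.$$
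The functions $H,\nabla H,\nabla^2H$ are bounded and continuous.

Take $N=\lambda_j^2$, so that $\eta=\sigma/\lambda_j$. The terms of $U$ with index below $j$, together with $\frac12|\nabla H|^2$, have Lipschitz constant $O(\lambda_{j-1})$. The terms with index above $j$ sum to $O(1/(j+1)!)$. Hence
$$f=\mathrm{const}(x)-\frac T{2\,j!}\Big(Y+O\Big(\frac{1+\|\omega\|}j\Big)\Big),\qquad Y=\int_0^1\cos(\lambda_jx_1+\sigma\omega_{s,1})\,ds .$$

The functional $Y$ is continuous and nonconstant in $\beta$. Since $\gamma$ has full support among pinned paths, its variance is positive. This variance is continuous in $w$ and in the phase $\lambda_jx_1$ modulo $2\pi$, so it is bounded below on $|w|\le1$. For large $j$ and $|w|\le1$, we obtain $\operatorname{Var}_\gamma f\ge cT^2/(j!)^2$.

Since $|f|\le CT$, (10) gives
$$\mathrm{KL}(\mu^{x,w}\|\gamma)\ge c\int(f-\log Z)^2\,d\gamma\ge c\operatorname{Var}_\gamma f .$$
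Finally, $w$ is a standard Gaussian vector plus $O(\sqrt T)$, so $\mathbb P(|w|\le1)\ge c$. Therefore $\min_i\mathrm{KL}_i\ge cT^2/(j!)^2\ge\theta_NN^{-2}$ for all large $j$. ∎

## C Derivation of Practical Objective Function

The reset rule gives $T^2|A|=O(T)$. For large $N$, the matrices $\mathsf C_t$ and $\mathsf S_t/t$ are therefore invertible for $0<t\le T$. All matrices below commute, and
$$\dot{\mathsf C}=A\mathsf S,\qquad \mathsf C=I+A\mathsf J,\qquad \mathsf C^2-A\mathsf S^2=I .$$

The choices $M=A\mathsf C^{-1}\mathsf S$ and $n=\mathsf C^{-1}\mathsf S\alpha$ satisfy the equations of Lemma B.2. Thus the bridges of (7) are exactly the kernels (5). Changing the law of $Y_T$ to the true law of the increment is a Doob transform, and it produces one segment of our chain.

The solution of (7) is
$$Y_t=\mathsf J_t\alpha+\sigma\mathsf C_t\int_0^t\mathsf C_s^{-1}dW_s .$$
Since $\int_0^t\mathsf C_s^{-2}ds=\mathsf S_t\mathsf C_t^{-1}$, we have $\operatorname{Cov}(Y_s,Y_t)=\sigma^2\mathsf S_s\mathsf C_t$ for $s\le t$. Gaussian conditioning and the identity $\mathsf S_T\mathsf C_t-\mathsf C_T\mathsf S_t=\mathsf S_{T-t}$ give (8).

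By Lemma B.2 the bridge is Markov, and its mean after time $t$, given $Y_t$ and $Y_T$, minimizes
$$\int_t^T\Big(\tfrac12|\dot y|^2+\alpha\cdot y+\tfrac12y^\top Ay\Big)ds .$$
It therefore solves $\ddot y=\alpha+Ay$, so
$$y(t+u)=\mathsf C_uY_t+\mathsf S_u\dot y(t)+\mathsf J_u\alpha .$$
The drift of the bridge is $\dot y(t)$, and the condition $y(T)=Y_T$ gives (9). Averaging over $Y_T$ given $(x,Y_t)$ gives the drift of the Doob transform, as in [1, Theorem 3.3].
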